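# Tolerating as Much as Possible in Bounded 1-clock Robust Weighted Timed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted timed game (WTG), player Min tries to reach a target at low cost. Under the conservative robust semantics, her opponent Max may lengthen each of her delays by at most $p>0$. Bertrand, Gautrin and Parreaux recently studied the limit of the value as $p\to0$, for 1-clock WTGs with a bounded clock and no configuration of exact value $-\infty$. They compare this limit with a threshold in doubly exponential time.

We determine how the value depends on $p$ itself, for all 1-clock WTGs with a bounded clock and arbitrary integer weights written in binary. Above any rational threshold, the value is a piecewise affine function of $p$ and of the clock, with finitely many pieces. In exponential time we compute the set of all perturbations under which a given threshold is met, the limit value, and, when the limit is finite, the exact rate at which it is approached. For a given perturbation, comparing the value with a threshold is EXPTIME-complete.

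## 1 Introduction

**Timed Automata and Weighted Timed Games.** Weighted timed games (WTGs) [1, 4] add costs and an adversary to timed automata [2]. Player Min pays for each transition and for the time spent in each location. She wants to reach a target cheaply, and Max opposes her. The value of such a game is not computable in general, even with two clocks [12].

With one clock and non-negative weights, the value is computable in exponential time [5, 13], and comparing it with a threshold is PSPACE-hard [10]. Negative weights were treated for a subclass in [7]. Monmege, Parreaux and Reynier [15] then covered all games with one bounded clock. Their algorithm is exponential for unary weights and doubly exponential for binary weights.

**Robustness.** A real controller cannot realise delays exactly, which motivates semantics with perturbations [16]. In the conservative semantics, Max perturbs each delay of Min by at most $p$, and the guard must hold whatever he does. The *robust value* is the limit of the resulting value as $p\to0$. Robust optimal reachability is undecidable in general [6, 11]. Acyclic and divergent WTGs can be analysed by a value iteration that keeps $p$ as a parameter [14].

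Two results concern a single clock. Guha, Krishna, Manasa and Trivedi [11] compute the value for one fixed perturbation, in games without negative cycles, under the related excess semantics. Closest to our work, Bertrand, Gautrin and Parreaux [3] decide whether the robust value is below a threshold, assuming a bounded clock and no configuration of exact value $-\infty$. They build an exponentially larger unperturbed game and apply [15], which gives doubly exponential time for unary weights.

The limit does not say how precise an implementation has to be. It may even meet a threshold that no positive perturbation meets (Example 2).

**Contribution.** We solve 1-clock WTGs with a bounded clock for all $p>0$, under the conservative semantics (Theorem 3). Weights are arbitrary and binary, and values $-\infty$ are allowed.

- The set of perturbations under which a threshold is met is an interval, which we compute exactly in exponential time.
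- The robust value is computable in exponential time from every rational configuration. When it is finite, the value is an affine function of $p$ near $0$, and we compute that function within the same bound.
- For a given $p$, the threshold problem is EXPTIME-complete.

We do not reduce to an unperturbed game. Between two resets, a play can contain about $1/p$ full perturbations, so one might expect the value functions to become more complicated as $p$ decreases. Our main finding is that this does not happen once very negative values are cut off. Both the number of affine pieces and the number of iterations needed to compute them have exponential bounds that are *independent of $p$*.

Several ingredients adapt earlier ideas. Cutting the game at resets and singling out a location of least weight come from [5]. Strategies that only allow negative cycles, and lower bounds on finite values, come from [7, 8]. Nested binary search for fixed points is due to Dang, Qi and Ye [9]. The limit operator of Appendix F is inspired by the jumping transitions of [3], and our lower bound uses the folding construction of [10]. The proofs themselves rely only on textbook facts.

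## 2 Robust Weighted Timed Games

**Definition 1.** A *1-clock WTG with clock bound* $M\geq1$ is a tuple $\mathcal G=\langle L_{\mathsf{Min}},L_{\mathsf{Max}},L_T,\Delta,w\rangle$. The finite set $L=L_{\mathsf{Min}}\uplus L_{\mathsf{Max}}\uplus L_T$ consists of the locations of Min, those of Max, and the targets. A transition $\delta\in\Delta$ leads from a non-target location to a location and may reset the clock. Its guard $I_\delta\subseteq[0,M]$ is an interval with integer endpoints, each open or closed. Locations and transitions have weights $w_\ell,w_\delta\in\mathbb Z$.

All numbers are written in binary, and $\|\cdot\|$ denotes encoding size. A *configuration* is a pair $(\ell,x)\in L\times[0,M]$. A *step* from $(\ell,x)$ fires a transition $\delta$ from $\ell$ to some $\ell'$ at a clock value $z\in I_\delta$ with $z\geq x$. It has weight $w_\ell(z-x)+w_\delta$. It leads to $(\ell',0)$ if $\delta$ resets the clock, and to $(\ell',z)$ otherwise.

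We use the conservative semantics of [3], with perturbation $p>0$. In his own locations, Max chooses a step. In hers, Min chooses a *move*, that is, a transition $\delta$ and a *window* $[y,y+p]\subseteq I_\delta$ with $y\geq x$. Max then chooses the value $z$ in the window at which $\delta$ is fired. A non-target configuration whose owner has no legal choice is a *deadlock*.

**Values.** A maximal play that ends in a target weighs the sum of its steps. Every other maximal play weighs $+\infty$. The value $\mathsf{rVal}^p(s)$ is the infimum over strategies of Min of the supremum of the weights of conforming maximal plays from $s$. The same definition with $p=0$ gives the *exact value*.

Increasing $p$ removes moves from Min and gives more choices to Max, so $\mathsf{rVal}^p$ is non-decreasing in $p$. The *robust value* and the *tolerance set* of a threshold $\lambda$ are
$$\mathsf{rVal}^{0^+}(s)=\inf_{p>0}\mathsf{rVal}^p(s),\qquad \mathsf{Tol}(s,\lambda)=\{p>0\mid \mathsf{rVal}^p(s)\le\lambda\}.$$
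The *robust value problem* asks whether $\mathsf{rVal}^{0^+}(s)\le\lambda$.

**Example 2.** Let $\ell_0$ be a location of Max of weight $-1$, and $\ell_1$ a location of Min of weight $0$. There are three transitions, none of which resets the clock:

- from $\ell_0$ to $\ell_1$, with guard $[0,1]$ and weight $0$;
- a loop on $\ell_1$, with guard $[0,1]$ and weight $-1$;
- from $\ell_1$ to the target, with guard $[0,2]$ and weight $0$.

The exact value of $s=(\ell_0,0)$ is $-\infty$. For $p\le1$ and $x\le1$ we have $\mathsf{rVal}^p(\ell_1,x)=-\lfloor(1-x)/p\rfloor$, which has infinitely many pieces as $p\to0$. Max does best to leave $\ell_0$ just after $1-p$, so $\mathsf{rVal}^p(s)=p-1$. Hence $\mathsf{rVal}^{0^+}(s)=-1$, whereas $\mathsf{Tol}(s,-1)=\emptyset$ and $\mathsf{Tol}(s,-1/2)=(0,1/2]$.

We write $a\vee b$ for $\max(a,b)$. Our main result is the following.

**Theorem 3.** *Let $\mathcal G$ be a 1-clock WTG with a bounded clock, $s$ a configuration with a rational clock value, and $\lambda\in\mathbb Q$, all given in binary.*

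1. *For every location $\ell$, one can compute a finite partition of $(0,\infty)\times[0,M]$ into rational polyhedra, not necessarily closed, on each of which $(p,x)\mapsto\mathsf{rVal}^p(\ell,x)\vee\lambda$ is $+\infty$ or a computable rational affine function.*
2. *The set $\mathsf{Tol}(s,\lambda)$ is $\emptyset$, $(0,\infty)$, $(0,p^*)$ or $(0,p^*]$ with $p^*\in\mathbb Q$. It is computable in exponential time.*
3. *The value $\mathsf{rVal}^{0^+}(s)$ lies in $\mathbb Q\cup\{\pm\infty\}$ and is computable in exponential time. If it is finite, one can also compute in exponential time rationals $c\geq0$ and $p_0>0$ such that*
$$\mathsf{rVal}^p(s)=\mathsf{rVal}^{0^+}(s)+c\,p\qquad\text{for all }p\in(0,p_0].$$
4. *Given also a rational $p>0$, the value $\mathsf{rVal}^p(s)$ is computable in exponential time. Deciding whether $\mathsf{rVal}^p(s)\le\lambda$ is EXPTIME-complete, even for $p=1$ and games without resets.*

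Example 2 shows that item 1 fails without the cut-off at $\lambda$. The proof has four steps.

1. We put a floor under the values and show that it does not affect values well above it (Section 3).
2. We freeze the values after resets. Value iteration then stops after exponentially many iterations, on functions with exponentially many pieces, uniformly in $p$ (Section 4).
3. We recover the values after resets as a greatest fixed point in finite dimension, and deduce the upper bounds (Section 5).
4. We use perturbations to simulate a Turing machine (Section 6).

**Notation.** Let $n=|L|$, and let the integer $W\geq1$ bound the absolute values of all weights. Let $\Gamma$ consist of $0$, $M$ and the endpoints of guards. A *region* is a point of $\Gamma$ or an open interval between consecutive points of $\Gamma$. Set
$$\omega=W(M+1),\qquad \kappa=(n+1)(2n|\Gamma|+1),\qquad B_0=2(n+1)\kappa\omega .$$
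Every step has weight in $[-\omega,\omega]$. We write $f(x^-)$ and $f(x^+)$ for one-sided limits.

## 3 Truncation of the Robust Values

For a function $X$ from configurations to $\mathbb R\cup\{\pm\infty\}$, the Bellman operator is defined as follows. We let $F_pX(s)=0$ at targets and $F_pX(s)=+\infty$ at deadlocks. At other configurations of Max, $F_pX(s)$ is the supremum of $c+X(s')$ over the steps from $s$, where $c$ is the weight of the step and $s'$ its destination. At other configurations of Min, it is the infimum over her moves of the same supremum, taken over the steps that the move allows.

This operator is monotone in $X$ and in $p$. By the Knaster–Tarski theorem, every $X$ with $X\le F_pX$ lies below its greatest fixed point. The same holds for the variants introduced below.

Write $\widehat X(\ell,x)=X(\ell,x)+w_\ell x$. We use two facts repeatedly.

**(F1)** If $\ell\in L_{\mathsf{Min}}$, then $\widehat{F_pX}(\ell,\cdot)$ is non-decreasing. Indeed, a window that is available later is also available earlier.

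**(F2)** Call a configuration *trapped* if Max can stay forever in his own locations from it, with zero delays and no reset. A reset-free play through non-trapped configurations of Max contains at most $2n|\Gamma|$ configurations. Otherwise a location repeats within one region. The guards used in between contain that region, so Max can repeat this cycle with zero delays.

For an integer $B\geq B_0$, let $V^{p,B}$ be the greatest fixed point of $X\mapsto F_p(X\vee-B)$. Intuitively, Max may stop the game after any step with an additional weight $-B$. This option barely matters, because Min never needs to let the cumulated weight exceed $B_0$.

**Lemma 4.** *We have $V^{p,B}\vee(B_0-B)=\mathsf{rVal}^p\vee(B_0-B)$. All finite values of $V^{p,B}$ are at most $B_0$.*

The proof is in Appendix A. From now on, a quantity is *exponential* if it is at most $2^{q(\|\mathcal G\|+\|B\|)}$ for a fixed polynomial $q$. Such a bound never depends on $p$.

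## 4 Analysis of the Game between Two Resets

Fix $p>0$, $B\geq B_0$ and a vector $u\in([-B,B]\cup\{+\infty\})^L$. We let a reset towards $\ell'$ end the game with additional weight $u_{\ell'}$. For a function $X$ and a transition $\delta$ from $\ell$ to $\ell'$, put
$$g_\delta(z)=w_\ell z+w_\delta+\begin{cases}u_{\ell'}&\text{if $\delta$ resets the clock,}\\ X(\ell',z)\vee-B&\text{otherwise.}\end{cases}$$
Let $G_\delta(y)=\sup_{[y,y+p]}g_\delta$ if $[y,y+p]\subseteq I_\delta$, and $G_\delta(y)=+\infty$ otherwise. The operator $F_{p,u}$ gives $0$ at targets and $+\infty$ at deadlocks. Elsewhere, with $\delta$ ranging over the transitions leaving $\ell$,
$$\widehat{F_{p,u}X}(\ell,x)=\begin{cases}\inf\{G_\delta(y)\mid \delta,\ y\geq x\}&\text{if }\ell\in L_{\mathsf{Min}},\\ \sup\{g_\delta(z)\mid\delta,\ z\geq x,\ z\in I_\delta\}&\text{if }\ell\in L_{\mathsf{Max}}.\end{cases}\tag{1}$$
Fact (F1) holds for this operator too. We study the non-increasing sequence $X_0\equiv+\infty$, $X_{h+1}=F_{p,u}X_h$.

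A function on $[0,M]$ is *piecewise affine* if it is affine or $+\infty$ on each open interval between finitely many *breakpoints*. It may be discontinuous. Suppose $g_\delta$ is piecewise affine. Cut $[0,M]$ at its breakpoints, at $\Gamma$, and at all these points minus $p$. On each resulting open interval, either $G_\delta=+\infty$ or
$$G_\delta(y)=\max\bigl(g_\delta(y),\,g_\delta(y+p),\,\gamma\bigr),\tag{2}$$
where the constant $\gamma\geq-\infty$ accounts for the breakpoints inside the window. By induction, every $X_h(\ell,\cdot)$ is piecewise affine with slopes in $S=\{0\}\cup\{-w_{\ell'}\mid\ell'\in L\}$.

**Lemma 5.** *All finite values of all $X_h$ lie in $[-A,A]$, where $A=B+\kappa\omega$. The set where $X_h$ is finite is the same for all $h\geq\kappa$. It depends on $u$ only through the set of infinite entries of $u$.*

The proof is in Appendix B.

**Chains.** A full perturbation copies a feature of a value function, such as a jump or an affine piece, a distance $p$ to the left. The next notion describes the successive copies of one feature.

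**Definition 6.** A *chain* is a finite sequence of triples $(\ell_i,x_i,b_i)\in L\times[0,M]\times\mathbb R$, with a transition $\delta_i$ from $\ell_i$ to $\ell_{i+1}$, such that:

1. $x_{i+1}=x_i+p$ if $\ell_i\in L_{\mathsf{Min}}$, and $x_{i+1}=x_i$ otherwise;
2. $b_i=w_{\ell_i}(x_{i+1}-x_i)+w_{\delta_i}+b_{i+1}$;
3. at most $n$ consecutive positions have a location outside $L_{\mathsf{Min}}$;
4. if $i<j$ and $\ell_i=\ell_j=\ell\in L_{\mathsf{Min}}$, then $|b_i|\le A$ and $b_i+w_\ell x_i<b_j+w_\ell x_j$.

**Lemma 7.** *A chain has at most $K=(n+1)(2A+WM+3)^n$ positions.*

*Proof.* Take a contiguous part of the chain. Among the locations of Min occurring in it, let $\ell$ have the least weight. Let $i<j$ be two visits to $\ell$ in this part, and $d$ the sum of the transition weights between them. Time elapses only in locations of Min, so
$$d+w_\ell(x_j-x_i)\le b_i-b_j<w_\ell(x_j-x_i).$$
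Since $d$ is an integer, $d\le-1$. If the visits to $\ell$ are $i_1<\dots<i_v$ with $v\geq2$, we obtain
$$-2A\le b_{i_1}-b_{i_{v-1}}\le WM-(v-2).$$
Hence $v\le v_0:=2A+WM+2$.

Deleting these visits leaves at most $v_0+1$ parts, each with fewer distinct locations of Min. By induction, the chain has at most $(v_0+1)^n-1$ positions of Min. Condition 3 gives the bound. ∎

**Counting the pieces.** We first trace discontinuities back along chains (Appendix C). Let
$$\Gamma_p=\{c-jp\mid c\in\Gamma,\ j\in\{0,\dots,K\}\}\cap[0,M].$$

**Lemma 8.** *On every interval disjoint from $\Gamma_p$, the function $X_h(\ell,\cdot)$ is either identically $+\infty$, or finite and continuous. If $\ell\notin L_{\mathsf{Min}}$, this holds on every region.*

Next we count affine pieces, from the largest slope to the smallest. A piece is either created by waiting or copied along a chain. The pieces created with a given slope can be charged to pieces of larger slope and to points of $\Gamma_p$. There are at most $n+1$ slopes, and each multiplies the count by an exponential factor (Appendix D).

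**Proposition 9.** *There is an exponential $P$, independent of $h$, $p$ and $u$, such that every $X_h(\ell,\cdot)$ has at most $P$ breakpoints.*

**Counting the iterations.** It follows that the limit $U_{p,u}=\inf_hX_h$ also has exponentially many pieces. We show in Appendix E that the iteration settles on them one after the other, from right to left.

**Proposition 10.** *The function $U_{p,u}$ is the greatest fixed point of $F_{p,u}$. There is an exponential $H$, independent of $p$ and $u$, such that $X_H=U_{p,u}$.*

Call a subset of $\mathbb R^d$ *tame* if it is a finite Boolean combination of linear inequalities whose integer coefficients have exponentially many bits. The number of inequalities is not restricted. A function with values in $\mathbb R\cup\{+\infty\}$ is tame if the graph of its finite part is tame. We use two standard facts [17].

**(T1)** Fourier–Motzkin elimination of one variable turns $\beta$-bit coefficients into $(2\beta+1)$-bit coefficients. Hence tame sets are closed under Boolean operations and under $O(n)$ quantifications.

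**(T2)** An unknown rational with at most $\beta$ bits can be found in time polynomial in $\beta$, using $O(\beta)$ comparisons with rationals of $O(\beta)$ bits. One uses bisection followed by continued fractions.

**Corollary 11.** *Fix the set of infinite entries of $u$. Then $(p,u,x)\mapsto U_{p,u}(\ell,x)$ is tame, and a description of it is computable. For rational $p$ and $u$, the function $U_{p,u}$ is computable in time $E\cdot(\|p\|+\|u\|)^{O(1)}$, with $E$ exponential.*

*Proof.* Store a piecewise affine function by its sorted breakpoints, its values at them, and the slopes and intercepts between them. One application of (1) consists of polynomially many operations of these kinds: adding an integer affine function, restricting to a guard, taking a pointwise maximum or minimum, applying (2), and taking a supremum or infimum over $[x,M]$. Each takes polynomially many arithmetic operations in the number of breakpoints, and multiplies that number by at most a constant. After each application of (1) we remove redundant breakpoints. By Propositions 9 and 10, we obtain $U_{p,u}$ after exponentially many arithmetic operations.

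Let $D$ be the product of all positive differences of two elements of $S$. It has polynomially many bits. Each operation on functions only shifts lines and points, evaluates lines at points, and intersects lines. So each number that it produces or compares is a linear combination of $1$, $p$ and boundedly many of its inputs. The coefficients lie in $\frac1D\mathbb Z$ and have polynomially many bits.

Consequently, after $j$ operations on functions, every number is an affine form in $(p,u)$. Its coefficients lie in $D^{-j}\mathbb Z$ and have $j\cdot(\|\mathcal G\|+\|B\|)^{O(1)}$ bits. This gives the time bound. The run is determined by the signs of such forms. Following all possible outcomes of the comparisons therefore yields a tame description. ∎

## 5 Recovering the Robust Values in the Original Game

We now put the resets back. Min may need arbitrarily many of them to approach the value, as already happens in the exact semantics [15]. We therefore solve for the values after resets directly.

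**Proposition 12.** *There is a vector $u^*$, depending on $p$ and $B$, such that $V^{p,B}=U_{p,u^*}$. The function $(p,x)\mapsto V^{p,B}(\ell,x)$ is tame, and a description of it is computable. For rational $p$, the function $V^{p,B}$ is computable in time $E\cdot\|p\|^{O(n)}$, with $E$ exponential.*

*Proof.* Let $\Phi(u)_\ell=U_{p,u}(\ell,0)\vee-B$ and $u^*_\ell=V^{p,B}(\ell,0)\vee-B$. By Lemma 4, the entries of $u^*$ lie in $[-B,B]\cup\{+\infty\}$.

The function $V^{p,B}$ is a fixed point of $F_{p,u^*}$. Hence $V^{p,B}\le U_{p,u^*}$ and $u^*\le\Phi(u^*)$. Conversely, if $u\le\Phi(u)$, then
$$U_{p,u}=F_{p,u}U_{p,u}\le F_p(U_{p,u}\vee-B).$$
This gives $U_{p,u}\le V^{p,B}$ and $u\le u^*$. Thus $u^*$ is the greatest vector with $u\le\Phi(u)$, and $V^{p,B}=U_{p,u^*}$.

In particular, $V^{p,B}(\ell,x)\geq b$ holds if and only if some $u$ satisfies $u\le\Phi(u)$ and $U_{p,u}(\ell,x)\geq b$. Corollary 11 and (T1) give a computable tame description.

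It remains to compute $u^*$ for a rational $p$. For $Z\subseteq L$, let $u^Z$ be $+\infty$ on $Z$ and $-B$ elsewhere. The set $Z^*$ of infinite entries of $u^*$ is the largest $Z$ with $u^Z\le\Phi(u^Z)$. Indeed, any such $Z$ satisfies $u^Z\le u^*$, and $Z^*$ qualifies by Lemma 5. We find it by trying all subsets.

Fix the entries in $Z^*$ to $+\infty$, and let $f=\min(B,\Phi)$ on the $d\le n$ other entries. This is a monotone map of $[-B,B]^d$ to itself. It is also 1-Lipschitz for the supremum norm, since by induction each $X_h$ is 1-Lipschitz in $u$. We seek the greatest $v$ with $v\le f(v)$.

For $0\le k\le d$ and $t\in[-B,B]^{d-k}$, consider the set
$$\Sigma_k(t)=\{v\in[-B,B]^k\mid v_j\le f_j(v,t)\text{ for all }j\le k\}.$$
By monotonicity it has a greatest element $\gamma_k(t)$. If it contains $v$, then it contains $(v-\varepsilon)\vee-B$ for all $\varepsilon\geq0$, by the Lipschitz property. So the $k$-th entries of its elements form an interval $[-B,a^*]$. For $a\in[-B,B]$, monotonicity gives
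$$a\le a^*\iff a\le f_k\bigl(\gamma_{k-1}(a,t),a,t\bigr),$$
and also $\gamma_k(t)=(\gamma_{k-1}(a^*,t),a^*)$.

By (T1), the interval $[-B,a^*]$ is the section at $(p,t)$ of a tame set. Its endpoint thus solves one of the linear equations that define this set. So $a^*$ is rational, with at most $E_1(\|p\|+\|t\|)$ bits for some exponential $E_1$. We find it by (T2), with one recursive call for each comparison.

The recursion has depth at most $n$. Hence all arguments have $O(E_1)^n\|p\|$ bits, and $f$ is evaluated $(O(E_1)^n\|p\|)^n$ times. Corollary 11 gives the time bound. ∎

To recognise the value $-\infty$, we need a lower bound on finite values (Appendix F).

**Lemma 13.** *Let $C(k)=1+(k+1)(2\omega+1)$. Every finite value of $\mathsf{rVal}^{0^+}$ is at least $-C(2n|\Gamma|)$. Every finite value of $\mathsf{rVal}^p$ is at least $-C\bigl(2n|\Gamma|(\lfloor M/p\rfloor+1)\bigr)$.*

*Proof of Theorem 3, except hardness.* In each case below, $B\geq B_0$ can be chosen with polynomially many bits. The size of $s$ now counts as part of the input. Put $\varphi(p)=V^{p,B}(s)$. This function is tame and non-decreasing. By Proposition 12, it can be evaluated in exponential time even when $p$ has exponentially many bits.

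*Item 1.* Choose $B$ with $B_0-B\le\lambda$. By Lemma 4, $\mathsf{rVal}^p\vee\lambda=V^{p,B}\vee\lambda$. The graph of this function is a computable finite union of rational polyhedra. On each of them the last coordinate is an affine function of the others, which gives the partition.

*Item 2.* With the same $B$, we have $\mathsf{Tol}(s,\lambda)=\{p\mid\varphi(p)\le\lambda\}$. This is a tame initial segment of $(0,\infty)$. Min has no move when $p>M$, so the segment is $(0,\infty)$ exactly when it contains $M+1$. Otherwise its right endpoint, taken to be $0$ if it is empty, is a rational with exponentially many bits. We find it by (T2). If it is positive, one more evaluation tells whether it belongs to the segment.

*Item 3.* Let $C=C(2n|\Gamma|)$ and choose $B$ with $B_0-B<-C$. Consider the lines in the plane that define the graph of $\varphi$. Their coefficients have exponentially many bits. So there is an explicit exponential $\beta$ such that the strip $0<p\le p_0:=2^{-\beta}$ contains no vertical one and no crossing of two of them. Thus $\varphi$ is either $+\infty$ or an affine function $a+cp$ on all of $(0,p_0]$. Evaluating it at $p_0$ and $p_0/2$ tells which, and gives $a$ and $c$.

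We conclude with Lemmas 4 and 13. If $\varphi=+\infty$, the robust value is $+\infty$. If $a<-C$, it is $-\infty$. Otherwise it is $a$, and $\mathsf{rVal}^p(s)=a+cp$ on $(0,p_0]$.

*Item 4, upper bound.* Let $-C$ be the second bound of Lemma 13, and choose $B$ with $B_0-B<-C$. Then $\mathsf{rVal}^p(s)$ is $-\infty$ if $\varphi(p)<-C$, and is $\varphi(p)$ otherwise. ∎

## 6 Hardness for a Fixed Perturbation

The last step is the lower bound.

**Proposition 14.** *Deciding whether $\mathsf{rVal}^1(\ell,0)\le-1/4$ is EXPTIME-hard for 1-clock WTGs with a bounded clock and no resets.*

We reduce from the following problem, whose EXPTIME-hardness is checked in Appendix G. We are given an alphabet $Q$, distinct letters $\#,\iota,q_f\in Q$, a map $f:Q^3\to Q$, and an integer $N\geq8$ in binary. Define
$$a_k=\#\ \ (k<0),\qquad a_0=\iota,\qquad a_k=f(a_{k-N},a_{k-N-1},a_{k-N-2})\ \ (k\geq1).\tag{3}$$
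The question is whether $a_T=q_f$, where $T=N(N+1)$.

We build a game with perturbation $p=N$ in which all guard endpoints are multiples of $N$. Dividing these endpoints by $N$ and multiplying the location weights by $N$ then gives an equivalent game with $p=1$. Let $M_0=T+2N$.

**Claims.** For $q\in Q$ and $r\in\mathbb Z/8\mathbb Z$, Min has a location $[q,r]$ of weight $2$. Being there at clock value $T-k\equiv r\pmod 8$ stands for the claim $a_k=q$. The play starts in $([q_f,0],0)$.

**Justifications.** Whenever $f(q_0,q_1,q_2)=q$, a transition with guard $[0,T+N)$ and weight $-2N$ leads from $[q,r]$ to a location $[q_0,q_1,q_2,r]$ of Max, of weight $-1$. This location has four transitions, all with guard $[0,M_0]$. For $j\in\{0,1,2\}$, one of weight $j$ leads to $[q_j,r+N+j]$. The fourth, the *exit*, has weight $-1$ and leads to the target.

**Tests.** From $[q,r]$, Min may also start a test. At clock value $x\le M_0$, the value of this test is the minimum of the following terms:

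- $-2\operatorname{dist}(x,r+8\mathbb Z)$;
- $|x-T|-1$, present only if $q=\iota$;
- $\max(0,T+1-x)-1$, present only if $q=\#$.

To challenge $q_j$ at no cost, Max advances the clock by exactly $N$ through the perturbation, and then waits exactly $j$. The first term of the test lets Min punish him if the clock drifts away from this schedule. The other two terms check the base cases of (3).

Appendix G implements the tests with polynomially many locations. It then shows that the value is at most $-1/4$ if $a_T=q_f$, and at least $0$ otherwise. This proves Proposition 14 and completes the proof of Theorem 3.

## 7 Conclusion

For 1-clock WTGs with a bounded clock under the conservative semantics, exponential time suffices to compute the value for a given perturbation, its limit, and all perturbations compatible with a given threshold. This removes the assumption on values $-\infty$ made in [3] and lowers the complexity obtained there. It also tells how much timing precision a given cost requires.

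For a given perturbation the problem is EXPTIME-complete. Our reduction relies on a specific perturbation, so it gives no lower bound for the limit problem. We have also kept the bound on the clock, which Lemma 4 needs. Unbounded clocks and the excess semantics of [6, 11] are natural next cases.

## A Proof of Lemma 4

**The value is the greatest fixed point.** Let $V_0\equiv+\infty$ and $V_{\alpha+1}=F_pV_\alpha$, with infima at limit ordinals. This sequence decreases to the greatest fixed point $V$ of $F_p$. Given a real initial *budget* $b$, the budget at a later position of a play is $b$ minus the weight cumulated so far.

Suppose $V(s)>b$. Since $V=F_pV$, Max can keep $V$ strictly above the budget. A play that then reaches a target weighs more than $b$.

Suppose $V(s)<b$. The *rank* of $(s,b)$ is the least $\alpha$ with $V_\alpha(s)<b$. It is a successor ordinal. So $s$ is not a deadlock, and Min has a strategy $\sigma$ under which the rank decreases at every step. Every maximal play conforming to $\sigma$ reaches a target and weighs less than $b$. Hence $V=\mathsf{rVal}^p$.

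**Every prefix of a play conforming to $\sigma$ weighs at most $B_0$.** Let $(\ell_i,x_i)$ be its configurations and $b_i$ its budgets, and let $i<j$.

(a) If the configurations at $i$ and $j$ are equal, then the weight $b_i-b_j$ between them is negative. Otherwise the rank at $i$ would be at most the rank at $j$.

(b) If $\ell_i=\ell_j=\ell\in L_{\mathsf{Min}}$ and $x_i\le x_j$, then $b_i-b_j<w_\ell(x_j-x_i)\le\omega$. Otherwise, with $\alpha$ the rank at $j$, fact (F1) would give
$$V_\alpha(\ell,x_i)\le V_\alpha(\ell,x_j)+w_\ell(x_j-x_i)<b_i,$$
which is the same contradiction.

Cut the prefix into *rounds* after each reset. Scan one round from its start. On meeting a location of Min, skip to its last occurrence in the round. There are at most $n$ skips, each of weight at most $\omega$ by (b). By (F2), at most $\kappa$ steps are not skipped. So a round weighs at most $2\kappa\omega$.

Now scan the rounds in the same way. From the start of a round, skip to the last round that starts in the same configuration. By (a), the skipped parts have non-positive weight. At most $n+1$ rounds remain, which gives the bound $B_0$.

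**Conclusion.** Monotonicity gives $V^{p,B}\geq V$. Conversely, let $b>V(s)\vee(B_0-B)$. All budgets along plays conforming to $\sigma$ exceed $-B$. By induction on the rank, $V^{p,B}$ is at most the budget at every position of these plays. Hence $V^{p,B}(s)\le b$, which proves the equality.

Finally, if $V(s)<+\infty$, then $\sigma$ shows that $V(s)\le B_0$. The equality transfers this bound to $V^{p,B}$. ∎

## B Proof of Lemma 5

By induction, the finite values of $X_h$ lie in $[-B-\omega,B+h\omega]$. So a supremum in (1) is infinite only if one of its terms is. It follows that the finiteness of $X_h$ depends on $u$ only through its infinite entries.

Let $\rho(s)$ be the least $h$ with $X_h(s)<+\infty$. If $\rho(s)=h\geq2$, then some non-resetting step leads to a configuration $s'$ with $\rho(s')=h-1$. To see this, consider all steps if $s$ belongs to Max. If $s$ belongs to Min, consider those allowed by a move witnessing $X_h(s)<+\infty$. All these steps have a finite continuation under $X_{h-1}$, and one of them has an infinite continuation under $X_{h-2}$.

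We thus obtain a reset-free play along which $\rho$ takes the values $h,h-1,\dots,1$. By (F1), $\rho(\ell,\cdot)$ is non-decreasing for $\ell\in L_{\mathsf{Min}}$, so no location of Min repeats. No configuration of this play is trapped, because all iterates are $+\infty$ on trapped configurations. By (F2), $h\le n+(n+1)2n|\Gamma|+1=\kappa$.

So for $h\geq\kappa$, the function $X_h$ is finite exactly where $X_\kappa$ is. There we have $X_h\le X_\kappa\le A$. ∎

## C Proof of Lemma 8

**Outside $\Gamma$, jumps are upward and belong to Min.** We show by induction on $h$ that for $x\notin\Gamma$,
$$X_h(\ell,x^-)\le X_h(\ell,x)\le X_h(\ell,x^+),\quad\text{with equalities if }\ell\notin L_{\mathsf{Min}}.\tag{4}$$
This is clear for $h=0$ and for targets. For Min it follows from (F1).

Let $\ell\in L_{\mathsf{Max}}$. If $(\ell,x)$ is a deadlock, so are the nearby configurations. Otherwise $\widehat X_h(\ell,\cdot)$ is non-increasing near $x$. Its left limit is the maximum of its right limit and of the numbers $g_\delta(x^-)$ and $g_\delta(x)$ with $x\in I_\delta$. By induction these numbers are at most $g_\delta(x^+)\le\widehat X_h(\ell,x^+)$. This proves (4).

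**A jump comes from a jump at distance $p$.** Suppose that $x,x+p\notin\Gamma$ and that $X_h(\ell,x^-)\le b<X_h(\ell,x^+)$ for a real $b$. Then $h\geq1$ and $\ell\in L_{\mathsf{Min}}$. Put $\theta=b+w_\ell x$. By (1), some transition $\delta$, leading to a location $\ell'$, satisfies
$$\min\bigl(G_\delta(x^-),G_\delta(x)\bigr)\le\theta<G_\delta(x^+).$$
The first inequality shows that $[x,x+p]$ lies in the interior of $I_\delta$, and that $g_\delta\le\theta$ on $(x,x+p)$. The second inequality, together with (4), then gives
$$g_\delta((x+p)^-)\le\theta<g_\delta((x+p)^+).$$
So $\delta$ does not reset the clock. With $b'=b-w_\ell p-w_\delta$, we get $b'\geq-B$ and
$$X_{h-1}(\ell',(x+p)^-)\le b'<X_{h-1}(\ell',(x+p)^+).$$

**The jumps form a chain.** Start from a discontinuity $x_0\notin\Gamma$ of $X_h(\ell_0,\cdot)$, with $b_0=X_h(\ell_0,x_0^-)$. Repeat the previous argument until $x_k+p\in\Gamma$. This must happen, because $X_0$ has no jump. The resulting triples $(\ell_i,x_i,b_i)$ satisfy conditions 1–3 of Definition 6.

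For condition 4, let $i<j$ with $\ell_i=\ell_j=\ell$. By (F1) and $X_{h-i}\le X_{h-j}$,
$$b_i+w_\ell x_i<\widehat X_{h-i}(\ell,x_i^+)\le\widehat X_{h-j}(\ell,x_j^-)\le b_j+w_\ell x_j.$$
In particular, $b_i$ lies between two finite limits of $X_{h-i}$, so $|b_i|\le A$. Lemma 7 gives $k+1\le K$, and therefore $x_0\in\Gamma_p$. ∎

## D Proof of Proposition 9

A *piece* of $X_h(\ell,\cdot)$ is a maximal open interval disjoint from $\Gamma_p$ on which this function is finite and affine. Let $s_1>\dots>s_r$ be the elements of $S$, so that $r\le n+1$. Let $P_0=|\Gamma|(K+1)\geq|\Gamma_p|$. We construct numbers $P_i$ such that every $X_h(\ell,\cdot)$ has at most $P_i-P_0$ pieces of slope at least $s_i$.

Assume $P_{i-1}$ is known and put $s=s_i$. A *staircase* is a function $x\mapsto sx+\theta(x)$, where $\theta$ is constant between at most $2nP_{i-1}$ cut points. We say that $x$ is *generic* if it avoids a finite set. This set is chosen so that no point $x+jp$ is in $\Gamma_p$ or is a breakpoint of a function used in computing $X_h$.

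**Claim.** *For each $h\geq1$ and non-target $\ell$, there is a staircase $Z_{h,\ell}$ with the following property. At every generic $x$ where $X_h(\ell,\cdot)$ is finite with slope $s$, one of two cases holds.*

- *(Created) $X_h(\ell,x)=Z_{h,\ell}(x)$.*
- *(Copied) For some transition $\delta$ enabled near $x$, with $g_\delta$ built from $X_{h-1}$, and for all $y$ near $x$: either $\ell\in L_{\mathsf{Max}}$ and $\widehat X_h(\ell,y)=g_\delta(y)$, or $\ell\in L_{\mathsf{Min}}$, $s>-w_\ell$ and $\widehat X_h(\ell,y)=g_\delta(y+p)$.*

*Proof.* There are four cases. For Min, (F1) excludes $s<-w_\ell$.

*Min, with $s=-w_\ell$.* Cut at $\Gamma_p$ and at the endpoints of the pieces of $X_h(\ell,\cdot)$ of slope larger than $s$. On each resulting interval outside these pieces, $\widehat X_h(\ell,\cdot)$ is constant, by (F1) and Lemma 8. These constants, where finite, define $Z_{h,\ell}$.

*Min, with $s>-w_\ell$.* Near $x$, the function $\widehat X_h(\ell,\cdot)$ is strictly increasing. So the infimum in (1) is approached arbitrarily close to the current clock value. As $x$ is generic, $\widehat X_h(\ell,\cdot)=\min_\delta G_\delta$ near $x$.

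An affine function that is the minimum or maximum of finitely many affine functions equals one of them. So $\widehat X_h(\ell,\cdot)$ equals some $G_\delta$ near $x$, and hence one of the three terms of (2). It is not the constant. It is not $g_\delta(y)$ either, since $g_\delta$ would then increase strictly at the left end of the window, giving $G_\delta(y)>g_\delta(y)$. So it is $g_\delta(y+p)$.

*Max, with $s=-w_\ell$.* Cut at $\Gamma_p$ and at the endpoints of the pieces of slope larger than $s$ of all functions $X_{h-1}(\ell',\cdot)$. On each resulting interval $(a,b)$, every function $z\mapsto X_{h-1}(\ell',z)-sz$ is either $+\infty$, or continuous and monotone. So every finite $g_\delta$ is a maximum of at most two continuous monotone functions there. Its supremum on $[y,b)$ is therefore $g_\delta(y)\vee g_\delta(b^-)$. It follows that
$$\widehat X_h(\ell,y)=\widehat X_h(\ell,b^-)\vee\max\{g_\delta(y)\mid(a,b)\subseteq I_\delta\}\qquad\text{for }y\in(a,b).\tag{5}$$
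The constants $\widehat X_h(\ell,b^-)$, where finite, define $Z_{h,\ell}$. Near a generic point, the left side of (5) equals one of the terms on the right.

*Max, with $s\neq-w_\ell$.* Identity (5) holds on a small interval around $x$ on which all $g_\delta$ are affine or $+\infty$. Its left side is not constant, so it equals some $g_\delta$. ∎

**Tracing a piece back.** Let $x$ be a generic point where $X_h(\ell,\cdot)$ has slope $s$. In the copied case, there are two possibilities. If the continuation in $g_\delta$ is locally given by a reset, the floor or a target, then $s=0$, the continuation is one of the constants $u_{\ell'}$, $-B$ or $0$, and we stop. Otherwise it is locally $X_{h-1}(\ell',\cdot)$, which again has slope $s$, and we apply the claim to it. We also stop in the created case.

This produces triples $(\ell_j,x_j,b_j)$ with $b_j=X_{h-j}(\ell_j,x_j)\in[-A,A]$. They form a chain. Conditions 1 and 2 hold by construction. Condition 3 holds because a location repeated among consecutive positions of Max would give a trapped configuration. For condition 4, let $j<k$ with $\ell_j=\ell_k\in L_{\mathsf{Min}}$. Position $j$ is copied, so $\widehat X_{h-j}(\ell_j,\cdot)$ increases strictly at $x_j$. Therefore
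$$\widehat X_{h-j}(\ell_j,x_j)<\widehat X_{h-j}(\ell_j,x_k)\le\widehat X_{h-k}(\ell_k,x_k).$$

By Lemma 7, we can write
$$X_h(\ell,x)=d+d'p+Z(x+jp),$$
with integers $|d|,|d'|\le KW$ and $0\le j<K$. Here $Z$ is some $Z_{h-k,\ell'}$ with $0\le k<K$, or one of $n+2$ constants when $s=0$. Thus, at generic points of slope $s$, the function $X_h(\ell,\cdot)$ agrees with one of at most
$$\Lambda=K(2KW+1)^2(nK+n+2)$$
staircases.

**Counting.** Cut $[0,M]$ at the cut points of these staircases, at $\Gamma_p$, and at the endpoints of the pieces of $X_h(\ell,\cdot)$ of slope larger than $s$. This gives at most $(2n\Lambda+2)P_{i-1}$ open intervals.

Take one that meets a piece of slope $s$. On it, $X_h(\ell,x)-sx$ is continuous and non-increasing, so each of its level sets is an interval. On pieces of slope $s$ it takes at most $\Lambda$ values. Hence the interval meets at most $\Lambda$ such pieces. We may therefore take
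$$P_i=\bigl(1+\Lambda(2n\Lambda+2)\bigr)P_{i-1}.$$
Since $\Lambda$ is exponential and $r\le n+1$, the bound $P=2P_r$ is exponential. ∎

## E Proof of Proposition 10

Write $U=U_{p,u}$ and $F=F_{p,u}$. By Lemmas 5 and 8, on each interval of $[0,M]\setminus\Gamma_p$ the functions $X_h(\ell,\cdot)$ with $h\geq\kappa$ are all $+\infty$, or all bounded and $W$-Lipschitz. So they converge uniformly where they are finite. Since $F$ is monotone and $F(X+\varepsilon)\le FX+\varepsilon$ for $\varepsilon\geq0$, we get $FU=U$. Any $X$ with $X\le FX$ lies below every $X_h$, so $U$ is the greatest fixed point.

Passing to a subsequence along which the breakpoints converge shows that $U(\ell,\cdot)$ is piecewise affine. It has at most $P$ breakpoints, and its slopes are in $S$.

Cut $[0,M]$ at $\Gamma$, at the breakpoints of all $U(\ell,\cdot)$, and at those of all functions $G_\delta$ built from $U$. By (2), there are exponentially many cut points. We say that the iteration has *settled* on a set if $X_h=U$ there for all locations. It then stays settled. Starting from $h=\kappa$, we show that each of the following takes exponentially many iterations, where $a'<a$ are consecutive cut points.

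1. Once it has settled on $(a,M]$, it settles at $a$. This also applies to $a=0$.
2. Once it has settled on $[a,M]$, we reach $X_h(\cdot,a^-)=U(\cdot,a^-)$.
3. Once both of these have happened, it settles on $J=(a',a)$.

Going from $M$ down to $0$ then proves the proposition.

**Stages 1 and 2.** Let $v_h=X_h(\cdot,a)$ in stage 1, and $v_h=X_h(\cdot,a^-)$ in stage 2. In (1), separate the terms that involve $v_h$ from those that have settled. For windows that fit in the guard, this uses the identities
$$G_\delta(a)=g_\delta(a)\vee\sup_{(a,a+p]}g_\delta,\qquad G_\delta(a^-)=g_\delta(a^-)\vee\sup_{[a,a+p)}g_\delta .$$
Each entry of $v_{h+1}$ is then a min–max expression in terms $w_\delta+v_h(\ell')$ and in constants. The expressions do not depend on $h$, and contain $O(n+|\Delta|)$ constants in total.

Modulo $1$, every finite entry of $v_h$ is thus one of these constants or an entry of the first vector of the stage. It also lies in $[-A,A]$. The sequence $(v_h)$ is non-increasing, so it changes only $O(n(n+|\Delta|)A)$ times. Once two consecutive vectors agree, it is constant. By uniform convergence, its limit is the corresponding vector for $U$.

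**Stage 3: the graph.** Let $h_0\geq\kappa$ be the iteration at which this stage starts. The iteration has already settled on $J$ for targets, and for locations where $U=+\infty$ on $J$. It has also settled for locations $\ell$ of Min such that $\widehat U(\ell,\cdot)$ is constant on $J$, because (F1) gives
$$\widehat X_{h_0}(\ell,x)\le\widehat X_{h_0}(\ell,a^-)=\widehat U(\ell,x).$$
Call all other locations *active*.

For an active location $\ell$ of Min, $\widehat U(\ell,\cdot)$ has a positive integer slope on $J$. As in Appendix D, it coincides on $J$ with some $G_\delta$ built from $U$. Call such a transition *optimal*. Every other transition leaving $\ell$ satisfies $G_\delta>\widehat U(\ell,\cdot)$ on all of $J$, because $J$ is open and the difference is $+\infty$ or a non-negative affine function.

An *edge* is a non-resetting transition $\delta$ from an active $\ell$ to an active $\ell'$ that is either optimal, or belongs to Max and has $J\subseteq I_\delta$. Max may choose a zero delay or a zero perturbation, so every edge satisfies
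$$U(\ell,\cdot)\geq w_\delta+U(\ell',\cdot)\quad\text{on }J.\tag{6}$$
The edge is *tight* if equality holds on $J$. Otherwise (6) is strict on all of $J$.

**Stage 3: Min can avoid tight cycles.** Let $Z$ initially be the set of active locations. As long as possible, remove from $Z$:

- a location of Max that has no tight edge into $Z$; or
- a location $\ell$ of Min that has an optimal transition which is not a tight edge into $Z$. Call that transition $\sigma(\ell)$.

We claim that $Z$ becomes empty. Suppose not. Let $\phi\geq0$ be a non-zero 1-Lipschitz function with compact support in $J$. Let $U'=U+\varepsilon\phi$ on the locations of $Z$, and $U'=U$ elsewhere. We check that $U'\le FU'$ for a small enough $\varepsilon\in(0,1]$.

Where $U'=U$, this follows from monotonicity. At a location of Max in $Z$, it follows by firing a tight edge into $Z$ at once.

Let $\ell\in Z$ belong to Min. The function $\widehat{U'}(\ell,\cdot)$ is still non-decreasing, since $\widehat U(\ell,\cdot)$ has slope at least $1$ on $J$. So it suffices to show that every $G'_\delta$ built from $U'$ satisfies $G'_\delta\geq\widehat{U'}(\ell,\cdot)$. This is clear outside the support of $\phi$. On the support, it holds for non-optimal $\delta$ when $\varepsilon$ is small, by compactness. An optimal $\delta$ is a tight edge into $Z$, so $G'_\delta(y)\geq g'_\delta(y)\geq\widehat{U'}(\ell,y)$.

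Thus $U'\le FU'$, which contradicts the maximality of $U$. So $Z$ becomes empty.

Keep only the edges of Max and the edges chosen by $\sigma$. Each tight one leads to a location that was removed earlier than its source. So every cycle contains an edge that is not tight. Summing (6) shows that its transition weights add up to a negative integer.

**Stage 3: conclusion.** Let $k=n(2A+nW+WM+1)$. Suppose that $X_{h_0+k}(s_0)>U(s_0)=:b_0$ for a configuration $s_0$ with clock value in $J$. We build a play $s_0,\dots,s_k$, where $b_i$ is $b_0$ minus the weight cumulated up to $s_i$, such that
$$U(s_i)\le b_i<X_{h_0+k-i}(s_i).\tag{7}$$
The play will be reset-free, so (7) forces $s_i$ to have an active location and a clock value in $J$.

If $s_i$ belongs to Min, she plays $\sigma$ with the window that starts at the current clock value. In either case, Max can choose a step whose weight plus continuation exceeds $b_i$ under $X_{h_0+k-i-1}$. Under $U$, the same quantity is at most $b_i$. So the step does not reset the clock, $b_{i+1}\geq-B$, and (7) holds for $i+1$. In particular, the step follows one of the edges we kept.

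These $k$ edges split into a path of fewer than $n$ edges and at least $k/n-1$ simple cycles. The play therefore weighs at most $WM+nW-(k/n-1)=-2A$, so $b_k\geq A$. But $U(s_k)$ is finite, so Lemma 5 gives $X_{h_0}(s_k)\le A$. This contradicts (7). ∎

## F Proof of Lemma 13

By Propositions 10 and 12, Lemma 8 applies to $V^{p,B}$. On the intervals described there, $V^{p,B}(\ell,\cdot)$ is $+\infty$ or $W$-Lipschitz.

**A gap argument.** Let $F$ be $F_p$, or the operator $F_\circ$ defined below. Suppose that $X\le F(X\vee-B)$, that the finite values of $X$ are covered by $k$ intervals of length at most $\omega$, and that $-B<X(s)<-C(k)$. We construct a function $X'$ with
$$X'\le F(X'\vee(1-B))\qquad\text{and}\qquad X'(s)=X(s)+1.\tag{8}$$
By the choice of $C(k)$, the interval $[X(s),-1]$ contains an interval $(\alpha,\alpha+\omega+1)$ in which $X$ takes no value. Let $X'=X+1$ where $X\le\alpha$, and $X'=X$ elsewhere.

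Consider a step of weight $c$ leading to $s'$. Put $t=X(s')\vee-B$ and $t'=X'(s')\vee(1-B)$. Either $t\le\alpha$ and $t'=t+1$, or $t'\geq\alpha+\omega+1$. In both cases,
$$c+t'\geq\min(c+t,\alpha)+1.$$
Taking suprema and infima gives the inequality in (8) at non-target configurations where $X\le\alpha$. At targets where $X\le\alpha$, it holds because $\alpha\le-1$. Everywhere else it follows from monotonicity.

**Fixed perturbation.** The set $\Gamma_p$ has at most $|\Gamma|(\lfloor M/p\rfloor+1)$ points. So for every $B$, the finite values of $V^{p,B}$ are covered by $k=2n|\Gamma|(\lfloor M/p\rfloor+1)$ intervals of length at most $\omega$.

Suppose $\mathsf{rVal}^p(s)$ is finite and less than $-C(k)$. For large $B$, Lemma 4 gives $V^{p,B}(s)=V^{p,B-1}(s)=\mathsf{rVal}^p(s)$. But (8), applied to $X=V^{p,B}$, gives $V^{p,B-1}(s)\geq V^{p,B}(s)+1$. This is a contradiction.

**The limit.** Let $R^B=\inf_{p>0}V^{p,B}$. Each point of $\Gamma_p$ lies at most $Kp$ to the left of a point of $\Gamma$, and $K$ does not depend on $p$. Hence $R^B(\ell,\cdot)$ is $+\infty$ or $W$-Lipschitz on each region. Its finite values are covered by $2n|\Gamma|$ intervals of length at most $\omega$.

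Let $F_\circ$ be the Bellman operator of the following unperturbed game. Min chooses her own steps, but may fire only at clock values outside $\Gamma$. Max has his usual steps and some extra ones. Whenever he can fire a non-resetting transition into a location of Min at a value $z\notin\Gamma$, he may instead fire it at the next point of $\Gamma$ above $z$. We prove two facts.

*(i) $R^B\le F_\circ(R^B\vee-B)$.*

Consider a step of Min in the new game, fired at $z\notin\Gamma$, of weight $c$ and leading to $s'$. For small $p$, the window $[z,z+p]$ fits in the guard and avoids $\Gamma_p$. So $V^{p,B}(s)\le c+(V^{p,B}(s')\vee-B)+2Wp$. Letting $p\to0$ proves (i) for Min.

For Max, fix $\eta\in(0,1)$. Call $(\ell',z)$ *late* if $\ell'\in L_{\mathsf{Min}}$ and $z\in(a-\eta,a)$ for some $a\in\Gamma$. By the Lipschitz bounds, $V^{p,B}\le R^B+\eta$ on all other configurations once $p$ is small.

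A step of Max to a late configuration can be replaced by the extra step fired at $a$. This changes its weight by at most $W\eta$. Moreover, (F1) gives $V^{p,B}(\ell',z)\le V^{p,B}(\ell',a)+W\eta$. Hence $R^B(s)\le F_\circ(R^B\vee-B)(s)+(2W+1)\eta$, and we let $\eta\to0$.

*(ii) If $X\le F_\circ(X\vee-B)$, then $X\le R^B$.*

Let $p<1$. For $\ell\in L_{\mathsf{Min}}$, $a\in\Gamma$ and $x\in(a-p,a)$, put
$$Y(\ell,x)=X(\ell,x)\vee\bigl(w_\ell(a-x)+X(\ell,a)\bigr).$$
Put $Y=X$ elsewhere. We check that $Y\le F_p(Y\vee-B)$.

Every window of Min from $(\ell,x)$ contains some $z\notin\Gamma$. If $x\in(a-p,a)$, we can take $z>a$. Firing at $z$ is then a step of the new game from $(\ell,x)$, and in the latter case also from $(\ell,a)$. This gives the inequality for Min.

Max can approximate an extra step fired at $a$ by ordinary steps fired at $z<a$, since $Y(\ell',z)\geq X(\ell',a)-W(a-z)$ for $z$ close to $a$. This gives the inequality for Max. So $X\le Y\le V^{p,B}$ for all $p<1$, which proves (ii).

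Now suppose $\mathsf{rVal}^{0^+}(s)$ is finite and less than $-C(2n|\Gamma|)$. For large $B$, Lemma 4 gives $R^B(s)=R^{B-1}(s)=\mathsf{rVal}^{0^+}(s)$. By (i), we may apply (8) to $X=R^B$. Fact (ii), with $B-1$ in place of $B$, then gives $R^{B-1}(s)\geq R^B(s)+1$. This is a contradiction. ∎

## G Proof of Proposition 14

**The recurrence problem is EXPTIME-hard.** Take a deterministic exponential-time Turing machine and an input word. Store the word in the finite control, so that the machine starts on a blank two-way tape. We may assume that within $N/4$ steps it erases its tape, returns to cell $0$, and idles there in an accepting or a rejecting state. Here $N\geq8$ is a power of two with polynomially many bits.

Let $Q$ be the set of cell contents, including the state when the head is present. Let $\#$ be the blank, and let $\iota$ and $q_f$ be the blank scanned in the initial and in the accepting state. Let $f$ give the next content of a cell from its right neighbour, itself and its left neighbour.

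By induction on the index, for $t\geq0$ and $|i|\le N/2$, the letter $a_{t(N+1)+i}$ is the content of cell $i$ at time $t$. At the ends of a row, (3) reads an end cell of another row or a negative index, and these are blank. So the machine accepts if and only if $a_T=q_f$.

**The tests as circuits.** Consider circuits with min and max gates and integer offsets on the wires. Their inputs are functions $\alpha x+\beta$ with $\alpha,\beta\in\mathbb Z$ and $|\alpha|\le2$. Every gate computes a 2-Lipschitz function. The last two terms of a test have circuits of constant size.

For the first term we fold the line, as in [10]. From $2y$ and $-2y$, one max gate and one min gate produce $2(|y|-a)$ and $-2(|y|-a)$, for any integer $a$. If $|y|\le2^j$ with $j\geq4$, then $y'=|y|-2^{j-1}$ satisfies $|y'|\le2^{j-1}$ and has the same distance to $8\mathbb Z$. If $|y|\le8$, then $-2\operatorname{dist}(y,8\mathbb Z)=2\bigl||y|-4\bigr|-8$. Starting from $y=x-r$, with $r\in\{0,\dots,7\}$, we obtain a circuit of size $O(\log N)$ that is correct on $[0,M_0]$.

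**The circuits as games.** Adding unary gates, we may assume that the circuit is layered, with its output at depth $1$ and all its inputs at the same depth $m$. For a node at depth $i$ computing $\psi$, we build a location whose value on $[0,M_0+iN]$ is $\psi(x-iN)$.

An input $\alpha x+\beta$ becomes a location of Max of weight $-\alpha$. Its only transition leads to the target, with guard $\{M_0+mN\}$ and weight $\alpha M_0+\beta$. Its value is $\alpha(x-mN)+\beta$, as required.

For the gates, let $g$ be the 2-Lipschitz value function of a successor. From a location of Min of weight $2$, a transition of weight $-2N$ is worth $g(x+N)$, because $z\mapsto2z+g(z)$ is non-decreasing. From a location of Max of weight $-2$, a transition of weight $0$ is worth $g(x)$, because $z\mapsto-2z+g(z)$ is non-increasing.

All transitions for a gate at depth $i$ have guard $[0,M_0+(i+1)N]$.

- A min gate is a location of Min of weight $2$. It has one transition per wire, whose weight is the offset minus $2N$.
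- A max gate is a location of Min of weight $2$ with a single transition of weight $-2N$. This leads to a location of Max of weight $-2$, which has one transition per wire, weighted by the offset.

Finally, $[q,r]$ starts its test by a transition to the output gate, with guard $[0,M_0+N]$ and weight $-2N$. By the same computation, this transition has the value announced in Section 6.

**If $a_T\neq q_f$, the value is at least $0$.** Max maintains the following invariant at locations $[q,r]$. The cumulated weight is $0$, and the clock value is $x=T-k\equiv r\pmod 8$ for an integer $k$ with $a_k\neq q$.

Under this invariant the test is worth $0$. Its first term is $0$. If $q=\iota$, then $k\neq0$ and the second term is non-negative. If $q=\#$, then $k\geq0$ and the third term is non-negative.

Suppose instead that Min plays a justification $(q_0,q_1,q_2)$, with a window starting at $x+t$. The guard forces $x+t<T$, so $k\geq1$. By (3), some $j$ satisfies $a_{k-N-j}\neq q_j$.

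If $t\le N$, Max fires her transition at $x+N$, waits $j$, and moves to $[q_j,r+N+j]$. Both steps weigh $0$, and the invariant is preserved. If $t>N$, he fires it at $x+t+N$ and exits at once, for a total weight $2t-1>0$.

**If $a_T=q_f$, the value is at most $-1/4$.** At a configuration $([q,r],x)$, Min remembers an integer $k$ with $a_k=q$ and $T-k\equiv r\pmod 8$. Let $d=x-(T-k)$ be the drift of the clock, and $c$ the cumulated weight. She maintains
$$c\le\min(-d,\ d+5).\tag{9}$$
Initially $k=T$ and $c=d=0$. There are three cases.

*Case 1: $|d|>1/4$.* She starts the test, for a total of at most $c-2\operatorname{dist}(d,8\mathbb Z)$. By (9), this total is bounded as follows.

| Range of $d$ | Upper bound on the total |
|---|---|
| $d>1/4$ | $-d$ |
| $-4\le d<-1/4$ | $-d+2d=d$ |
| $-8\le d<-4$ | $d+5-2(d+8)\le-3$ |
| $d<-8$ | $d+5<-3$ |

Each bound is below $-1/4$.

*Case 2: $|d|\le1/4$ and $k\le0$.* She starts the test. If $k=0$, then $q=\iota$ and the second term is $|d|-1$. If $k<0$, then $q=\#$ and the third term is at most $|d|-1$. The total is at most $2|d|-1\le-1/2$.

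*Case 3: $|d|\le1/4$ and $k\geq1$.* Then $x<T$. She plays the justification given by (3), with window $[x,x+N]$. Max fires it at $x+N+e$ with $e\le0$, and this step weighs $2e$. If he then exits, the total is at most $1/4-1$.

Otherwise he chooses some $j$ and waits $j+e'$ with $e'\geq-2$. This step weighs $-e'$. Min replaces $k$ by $k-N-j$. The new drift is $d'=d+e+e'$, and the new cumulated weight satisfies
$$c'=c+2e-e'\le-d+e-e'.$$
The right side equals $-d'+2e$, which is at most $-d'$. It also equals $d'-2d-2e'$, which is at most $d'+5$. So (9) is preserved.

Since $k$ decreases in case 3, the play eventually exits or reaches case 1 or case 2. Hence the value is at most $-1/4$. ∎
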